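# A SHORT PROOF OF THE SYNTACTIC CHARACTERIZATION OF LEARNING STRUCTURES WITH $n$ MIND CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fokina and Lempp that a family of structures is learnable with at most $n$ mind changes iff its members are separated by $S_1$-sentences of depth at most $n$. We also determine what holds for sentences without constants, and we shorten the proof of their characterization of $\Delta^0_2$-learnability.

## 1. Introduction

Many notions in computability theory can be recognized from the shape of a definition, and learnability is one of them. A learner who knows a countable family $\mathfrak K$ of countable structures is shown a copy of one of them, one atomic fact after another. It may guess the isomorphism type and later revise the guess, but it must end up with the right one. One would like to tell, from the sentences that distinguish the members of $\mathfrak K$, how many such *mind changes* are needed.

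Learning in the limit originates with Putnam [13] and Gold [7]. For classes of languages, mind change bounds were characterized through finite tell-tale sets by Mukouchi [12] and by Lange and Zeugmann [8], and through accumulation order by Luo and Schulte [9]. Martin and Sharma [11] relate such bounds to syntax and to the difference hierarchy, and de Brecht [5] treats them in a general topological setting.

For structures, Bazhenov, Fokina, and San Mauro [3] showed that learnability in the limit amounts to separability by infinitary $\Sigma_2$-sentences; see also [10]. Mind change bounds in this framework were studied in [2], and learning without mind changes is characterized by infinitary $\Sigma_1$-sentences in [1]. Fokina and Lempp [6, Theorem 4.5] gave a characterization for every finite bound $n$. It uses sentences whose components are attached to nodes of the binary tree, and it bounds the length of chains of these nodes.

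In this paper, we give a simpler proof of their theorem (Theorem 3.4). Most of the work in [6] goes into turning the sentences into a learner. The sentences are first rewritten, by induction on the length of the nodes and with two kinds of replacement, so that one sentence stops applying exactly where the next one starts. We show that no rewriting is needed: the last node on a path already determines the truth values of all the sentences, so it suffices to label the nodes. For the other direction we keep the sentences of [6]. No earlier result is used in our proofs.

One point of interpretation needs care. The sentence attached to a node can be read with constants, as saying that the node lies on the given path. Definition 4.2 of [6] allows constants, and the proof there relies on this reading, since it treats a sentence as false when its node is off the path. This is the reading of Theorem 3.4. However, [6] also writes these sentences with the constants existentially quantified. In Section 4, we prove that under this second reading the direction from learners to sentences still holds. We show by an example that the converse is then false, and we restore the equivalence by measuring depth differently. Section 5 gives a short proof of the characterization of $\Delta^0_2$-learning [6, Theorem 3.2].

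## 2. Terminology and set-up

Let $\mathcal L$ be a countable relational signature, written as an increasing union of finite signatures $\mathcal L_m$. Let $\mathfrak K=\{\mathcal A_i\mid i<k\}$, where $1\le k\le\omega$, be a family of pairwise non-isomorphic $\mathcal L$-structures. Structures have domain $\omega$ (but see Remark 2.1).

List the atomic $\mathcal L\cup\omega$-sentences, equalities included, so that for each $m$ the $\mathcal L_m$-sentences with constants among $0,\dots,m$ form an initial segment. We identify a structure with the path $p\in2^\omega$ that gives the truth values of these sentences.

- The *learning domain* $\mathrm{LD}(\mathfrak K)$ consists of all copies of members of $\mathfrak K$. A copy of $\mathcal A_i$ has *type* $i$.
- A *learner* is any function $L:2^{<\omega}\to k\cup\{?\}$.
- A sequence of sentences $\{\psi_i\}_{i<k}$ *separates* a set $P\subseteq\mathrm{LD}(\mathfrak K)$ if, for all $p\in P$ and $i<k$, we have $p\models\psi_i$ iff $p$ has type $i$. It *separates* $\mathfrak K$ if it separates $\mathrm{LD}(\mathfrak K)$.
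- A *node* is a string $\sigma$ that gives, for some $m$, the complete $\mathcal L_m$-diagram of $0,\dots,m$ in some structure. We write $\delta_\sigma$ for the conjunction of this diagram, and $\varepsilon_\sigma$ for the result of replacing the constants in $\delta_\sigma$ by existentially quantified variables.

We need only two facts about these sentences:

$$p\models\delta_\sigma\iff\sigma\subset p,\tag{1}$$

$$\mathcal A\models\varepsilon_\sigma\iff\sigma\subset p\text{ for some copy }p\text{ of }\mathcal A.\tag{2}$$

The first holds by definition. For the second, the witnesses for $\varepsilon_\sigma$ are distinct, so we can renumber $\mathcal A$ to make them $0,\dots,m$. The reverse implication is clear.

**Remark 2.1.** Domains may also be arbitrary subsets of $\omega$, including finite ones. In that case, count an atomic sentence as false if it mentions a number outside the domain. Omit such numbers when forming $\varepsilon_\sigma$, and require every witness $a$ to satisfy $a=a$. Then (1) and (2) still hold, and the proofs below are unchanged.

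## 3. $n$-learning

We recall the definitions from [6, Section 4].

**Definition 3.1.** A learner $L$ *$n$-learns* $P\subseteq\mathrm{LD}(\mathfrak K)$ if, along every $p\in P$,

- $L$ starts with $?$ and never returns to $?$ after leaving it;
- $L$ changes from one index to another at most $n$ times; and
- $L$ converges to the type of $p$.

If such an $L$ exists, then $P$ is *$n$-learnable*. The family $\mathfrak K$ is *$n$-learnable* if $\mathrm{LD}(\mathfrak K)$ is.

We may assume that such a learner changes its value only at nodes. Indeed, consulting it only at nodes selects a subsequence of its outputs, which preserves the limit and adds no mind changes. For the same reason, the order in which the atomic sentences are listed does not affect $n$-learnability.

**Definition 3.2.** An *$S_0$-sentence* is a countable disjunction of finitary existential sentences, possibly with constants from $\omega$. An *$S_1$-sentence* has the form $\bigvee_l(\varphi_l\wedge\bigwedge_m\neg\chi_{l,m})$, where the $\varphi_l$ and $\chi_{l,m}$ are $S_0$-sentences.

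A node *witnesses* an $S_0$-sentence if, for some disjunct $\exists\bar x\,\gamma(\bar x)$ and some tuple $\bar a$, it decides all atomic sentences in $\gamma(\bar a)$ and makes $\gamma(\bar a)$ true. An $S_0$-sentence is equivalent to the disjunction of the $\delta_\sigma$ over the nodes $\sigma$ that witness it. After distributing, and deleting redundant conjuncts and contradictory disjuncts, we can therefore write any sequence of $S_1$-sentences as

$$\psi_i=\bigvee_l\Big(\delta_{\sigma_{i,l}}\wedge\bigwedge_m\neg\delta_{\tau_{i,l,m}}\Big),\qquad\text{where }\sigma_{i,l}\subsetneq\tau_{i,l,m}.\tag{3}$$

**Definition 3.3.** A sequence written in the form (3) has *depth at most $n$* if every chain among all the nodes $\sigma_{i,l}$ and $\tau_{i,l,m}$ has at most $n+1$ elements.

The theorem of Fokina and Lempp is the case $P=\mathrm{LD}(\mathfrak K)$ of the following.

**Theorem 3.4.** *Let $n\ge0$. A set $P\subseteq\mathrm{LD}(\mathfrak K)$ is $n$-learnable iff it is separated by a sequence of $S_1$-sentences of depth at most $n$.*

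*Proof.* Suppose that such a sequence is given, and let $N$ be the set of nodes occurring in it. Every $p\in P$ satisfies some $\psi_i$, so it passes through at least one node of $N$. By the depth bound, it passes through at most $n+1$. Call the longest of these the *last node* of $p$.

The nodes of $N$ on $p$ are exactly those that are initial segments of its last node. By (1), the last node thus determines which $\psi_i$ hold in $p$, and hence the type of $p$. Label each $\sigma\in N$ with the common type of all $p\in P$ whose last node is $\sigma$, or with $0$ if there is no such $p$. Let the learner output the label of the longest node of $N$ seen so far, and $?$ until it sees one. Along any $p\in P$, it changes its mind at most $n$ times and ends with the type of $p$.

Conversely, suppose that $L$ $n$-learns $P$. Let $N$ be the set of nodes that lie on a path in $P$ and at which $L$ changes its value, counting the initial change from $?$. Any finite chain in $N$ lies on a single path in $P$, so it has at most $n+1$ elements. Write $N(\sigma)$ for the set of immediate successors of $\sigma$ in $N$, and put

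$$\psi_i=\bigvee_{\sigma\in N,\ L(\sigma)=i}\Big(\delta_\sigma\wedge\bigwedge_{\tau\in N(\sigma)}\neg\delta_\tau\Big).$$

This sequence has depth at most $n$. By (1), the disjunct for $\sigma$ says that $\sigma$ is the last node of $N$ on the path. So $p\in P$ satisfies $\psi_i$ iff the final guess of $L$ along $p$ is $i$, that is, iff $p$ has type $i$. □

## 4. $n$-learning without constants

We now turn to the second reading, in which each $\delta_\rho$ in (3) is replaced by $\varepsilon_\rho$ while depth is still computed from the nodes. The direction from learners to sentences survives, even with a single disjunct per sentence, which is the form displayed in [6, Definition 4.4]. The node $\sigma_i$ chosen below is a locking sequence in the sense of Blum and Blum [4]. The bound on mind changes lets us find it by taking a maximum.

**Theorem 4.1.** *If $\mathfrak K$ is $n$-learnable, then it is separated by a sequence of depth at most $n$ of sentences*

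$$\psi_i=\varepsilon_{\sigma_i}\wedge\bigwedge_m\neg\varepsilon_{\tau_{i,m}},\qquad\text{where }\sigma_i\subsetneq\tau_{i,m}.$$

*Proof.* Take $L$ and $N$ as in the last paragraph of the previous proof, with $P=\mathrm{LD}(\mathfrak K)$. For each $i$, some $\sigma\in N$ has $\mathcal A_i\models\varepsilon_\sigma$, since $L$ makes a guess along $\mathcal A_i$. Among these nodes, choose $\sigma_i$ with the greatest number $c_i\le n$ of proper initial segments in $N$. Let the $\tau_{i,m}$ list $N(\sigma_i)$. All these nodes belong to $N$, so the depth is at most $n$. By maximality, $\mathcal A_i\models\psi_i$.

Suppose that $\mathcal A_j\models\psi_i$. By (2), some copy of $\mathcal A_j$ passes through $\sigma_i$ and through no $\tau_{i,m}$. Then $\sigma_i$ is the last node of this copy, so $j=L(\sigma_i)$. Thus at most one member of $\mathfrak K$ satisfies $\psi_i$. □

The converse fails for every $n\ge1$, so Theorem 3.4 cannot be extended to this reading.

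**Example 4.2.** Let $\mathcal L=\mathcal L_0$ consist of unary predicates $U_0,\dots,U_{n+1}$. For $i\le n+1$, let $\mathcal A_i$ be partitioned into infinite sets $U_0,\dots,U_i$, with the other predicates empty. Let $\sigma_i$ be the node saying that $0$ lies in $U_i$ only. For $i\le n$, let $\tau_i$ extend $\sigma_i$ by saying that $1$ lies in $U_{i+1}$ only.

Then $\mathcal A_j\models\varepsilon_{\sigma_i}$ iff $j\ge i$, and $\mathcal A_j\models\varepsilon_{\tau_i}$ iff $j>i$. So the sentences $\varepsilon_{\sigma_i}\wedge\neg\varepsilon_{\tau_i}$ (for $i\le n$) and $\varepsilon_{\sigma_{n+1}}$ separate the family. Each node describes one or two elements, so the depth is $1$. This remains so even if nodes are ordered by embeddability.

However, for $i\le n$, every node on a copy of $\mathcal A_i$ also lies on a copy of $\mathcal A_{i+1}$. Any learner that converges correctly can therefore be led through the guesses $0,1,\dots,n+1$. Hence the family is not $n$-learnable.

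The reason is that $\varepsilon_\sigma$ can acquire a witness at many nodes other than $\sigma$. Taking all of them into account restores the equivalence. Say that an $S_1$-sentence $\bigvee_l(\varphi_l\wedge\bigwedge_m\neg\chi_{l,m})$ *holds at* a node $\rho$ if, for some $l$, the node $\rho$ witnesses $\varphi_l$ but none of the $\chi_{l,m}$. An $S_1$-sentence true in $p$ holds at all sufficiently long nodes on $p$.

**Definition 4.3.** The *alternation depth* of a sequence $\{\psi_i\}_{i<k}$ of $S_1$-sentences is the supremum of those $d$ for which there are nodes $\rho_0\subseteq\dots\subseteq\rho_d$ and indices $i_0,\dots,i_d$, with consecutive indices distinct, such that $\psi_{i_t}$ holds at $\rho_t$ for every $t\le d$.

Condition (b) below is an analogue for structures of the tell-tale and rank conditions for languages in [12, 8, 9]; compare also [2]. For $n=0$, it is the characterization in [1] and [6, Theorem 4.3], with one true disjunct selected from each sentence.

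**Theorem 4.4.** *For $n\ge0$, the following are equivalent.*

(a) *$\mathfrak K$ is $n$-learnable.*

(b) *There are finitary existential sentences $\theta_i$ without constants and numbers $c_i\in\{0,\dots,n\}$ such that $\mathcal A_i\models\theta_i$ for all $i$, and $c_i<c_j$ whenever $j\ne i$ and $\mathcal A_j\models\theta_i$.*

(c) *$\mathfrak K$ is separated by a sequence of $S_1$-sentences without constants that has alternation depth at most $n$.*

*Proof.* (a)⇒(b): Take $\theta_i=\varepsilon_{\sigma_i}$ and $c_i$ from the proof of Theorem 4.1. If $j\ne i$ and $\mathcal A_j\models\theta_i$, then $\mathcal A_j\models\varepsilon_{\tau_{i,m}}$ for some $m$, and so $c_j\ge c_i+1$.

(b)⇒(c): Put

$$\psi_i=\theta_i\wedge\bigwedge_{j\ne i,\ c_j\ge c_i}\neg\theta_j.$$

By (b), $\mathcal A_i\models\psi_i$. If $j\ne i$ and $\mathcal A_j\models\theta_i$, then $\neg\theta_j$ is a conjunct of $\psi_i$, so $\mathcal A_j\not\models\psi_i$. Thus the sequence separates $\mathfrak K$.

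Now let $\psi_i$ hold at $\rho$ and $\psi_j$ at $\rho'\supseteq\rho$, where $i\ne j$. Then $\rho'$ witnesses $\theta_i$, so $\neg\theta_i$ is not a conjunct of $\psi_j$. This means that $c_i<c_j$. Hence the alternation depth is at most $n$.

(c)⇒(a): At a node $\rho$, let the learner output the least $i$ such that $\psi_i$ holds at $\rho$. If there is none, let it repeat its previous output (initially $?$). By the bound on alternation depth, it changes its mind at most $n$ times. On a copy of $\mathcal A_i$, the sentence $\psi_i$ holds at almost all nodes. By the same bound, there are then only finitely many nodes on this copy at which any other $\psi_j$ holds. So the learner converges to $i$. □

**Remark 4.5.** The learner obtained from (b) never returns to an abandoned guess, since $c_i$ increases with each mind change. Applying the construction of Theorem 3.4 to it shows that, for $P=\mathrm{LD}(\mathfrak K)$, the nodes $\sigma_{i,l}$ in (3) can be taken pairwise incomparable for each fixed $i$. The nodes $\tau_{i,l,m}$ in that construction are always pairwise incomparable for fixed $i$ and $l$.

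## 5. $\Delta^0_2$-learning

Finally, we let the source of information change its mind.

**Definition 5.1** ([6])**.** Fix a list of *questions* in which every atomic or negated atomic $\mathcal L\cup\omega$-sentence occurs infinitely often. A sequence of answers $q\in2^\omega$ *approximates* a structure if each question receives only finitely many answers that are wrong for that structure. The family $\mathfrak K$ is *$\Delta^0_2$-learnable* if some learner converges to $i$ on every $q$ that approximates a copy of $\mathcal A_i$, for every $i<k$.

One direction of the next proof is the usual search for a least witness, as in [3, 6]. For the other, the construction in [6] alternates between building $\mathcal A_i$ and building other structures. Only the second kind of stage is needed.

**Theorem 5.2** ([6, Theorem 3.2])**.** *The family $\mathfrak K$ is $\Delta^0_2$-learnable iff it is separated by finitary existential sentences without constants.*

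*Proof.* Suppose that the sentences $\exists\bar x\,\gamma_i(\bar x)$ separate $\mathfrak K$, and enumerate all instances $\gamma_i(\bar a)$. Let the learner output the index $i$ of the first instance that is true according to the most recent answers, or $?$ if there is none. In a copy of $\mathcal A_j$, the first true instance has index $j$. This instance and its finitely many predecessors are eventually always evaluated correctly, so the learner converges to $j$.

Conversely, suppose that $L$ $\Delta^0_2$-learns $\mathfrak K$ but that, for some $i$, no finitary existential sentence holds in $\mathcal A_i$ alone. By (2), every node on $\mathcal A_i$ also lies on a copy of some $\mathcal A_j$ with $j\ne i$. We build $q$ in stages. At each stage, choose a copy $\mathcal B$ of some $\mathcal A_j$, with $j\ne i$, that agrees with $\mathcal A_i$ on all questions asked so far. Answer further questions, at least one, according to $\mathcal B$ until $L$ outputs $j$.

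Every stage ends, since otherwise $q$ would approximate $\mathcal B$ and $L$ would not converge to $j$. Each question is answered according to $\mathcal A_i$ at all stages after the one at which it is first asked. So $q$ approximates $\mathcal A_i$, although $L$ outputs an index other than $i$ infinitely often. This is a contradiction. □

In this construction, the answer to each question changes at most once. The theorem therefore also holds when only such approximations are allowed, as observed in [6, Remark 3.3].
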